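# On recovering an $f$-divergence from finitely many of its tight lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a threshold $\gamma>0$, let $L_{f,\gamma}$ be the best lower bound for an $f$-divergence $D_f$ in terms of the weighted variation $\int|q-\gamma p|\,d\mu-|1-\gamma|$. We ask which finite sets of thresholds allow $D_f$ to be recovered from these bounds. To determine every $f$-divergence, the thresholds must not all lie strictly on the same side of 1. Under this condition, four thresholds determine every $f$-divergence, three do so if and only if $\log(\gamma_3/\gamma_1)/\log(\gamma_2/\gamma_1)$ is irrational, and two never do. Under the same condition, two thresholds determine the Kullback–Leibler divergence. Jeffreys' divergence needs three, and the only triples that fail for it are $\{1/\lambda,1,\lambda\}$.

**Résumé**

**Sur la détermination d'une $f$-divergence par un nombre fini de ses minorations optimales.** Pour un seuil $\gamma>0$, soit $L_{f,\gamma}$ la meilleure minoration de $D_f$ en fonction de $\int|q-\gamma p|\,d\mu-|1-\gamma|$. On suppose que les seuils ne sont pas tous strictement du même côté de 1. Quatre seuils déterminent alors toute $f$-divergence, trois le font si et seulement si $\log(\gamma_3/\gamma_1)/\log(\gamma_2/\gamma_1)$ est irrationnel, et deux ne le font jamais. Deux seuils déterminent la divergence de Kullback–Leibler. Il en faut trois pour celle de Jeffreys, et seuls les triplets $\{1/\lambda,1,\lambda\}$ font exception.

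## 1. Main results

How much of a divergence is remembered by the sharp inequalities that it satisfies? Call $f:\,]0,\infty[\,\to\mathbf R$ a *generator* if it is convex and $f(1)=0$. For probability measures $P,Q$ with densities $p,q$, write $D_f(P,Q)=\int f(q/p)\,p\,d\mu$, the integrand being defined by limits where $pq=0$. For a *threshold* $\gamma>0$, put
$$V_\gamma(P,Q)=\int|q-\gamma p|\,d\mu-|1-\gamma|,\qquad L_{f,\gamma}(v)=\inf\{D_f(P,Q):V_\gamma(P,Q)=v\},$$
where $0\le v<2\min(1,\gamma)$ and all sample spaces are allowed. We say that a finite nonempty set $\Gamma$ of thresholds *determines* $D_f$ if every generator $\bar f$ with $L_{\bar f,\gamma}=L_{f,\gamma}$ for all $\gamma\in\Gamma$ satisfies $D_{\bar f}=D_f$. Our problem is to find the determining sets.

The distance $V=V_1$ is the total variation. In general $V_\gamma/2$ is the hockey-stick divergence, which expresses the Bayes error of a test with unequal priors. Our examples are the Kullback–Leibler divergence $K$, Pearson's $\chi^2$, the squared Hellinger distance $h^2$, the triangular divergence $\Delta$, the Jensen–Shannon divergence $S$ and Jeffreys' divergence $J(P,Q)=K(P,Q)+K(Q,P)$.

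The direct problem, that of computing the bound from $f$, is well understood. For $K$ and $\gamma=1$ it was raised in [10] and solved in [3]. Gilardoni [5] found $L_{f,1}$ for general $f$ by means of a pair of tangents to the graph of $f$, and Agrawal and Horel [1] gave a description by convex duality. Constraints on one or several $V_\gamma$ are treated in [9,6], and general pairs of divergences in [7]. For power divergences, $L_{f,e^\varepsilon}$ gives the optimal conversion from Rényi to $(\varepsilon,\delta)$-differential privacy [2]. To our knowledge, the inverse problem has not been considered.

No smoothness or strict convexity is assumed unless stated, and the competitor $\bar f$ is always arbitrary. Call $\Gamma$ *two-sided* if $\min\Gamma\le1\le\max\Gamma$.

**Theorem 1.1.** *A finite set $\Gamma$ determines every $f$-divergence if and only if it is two-sided and*
$$|\Gamma|\ge4,\qquad\text{or}\qquad \Gamma=\{\gamma_1<\gamma_2<\gamma_3\}\ \text{ with }\ \frac{\log(\gamma_3/\gamma_1)}{\log(\gamma_2/\gamma_1)}\notin\mathbf Q.\tag{1}$$
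*For every triple with a rational ratio, there are two different divergences with the same three bounds whose generators are real-analytic with positive second derivative.*

We also show that if $\Gamma\subset\,]1,\infty[$ satisfies (1), its bounds still determine $L_{f,\gamma}$ for every $\gamma\ge\min\Gamma$.

A given divergence may need fewer thresholds. What matters is its growth at both ends, compared with the generator $(u-1)\log u$ of $J$. Let $f^\circ(u)=uf(1/u)$ be the generator of the reversed divergence, and write $\asymp$ when a ratio stays between two positive constants.

**Theorem 1.2.** *Let $\Gamma$ be two-sided with $|\Gamma|=2$.*

(i) *If $f$ and $\bar f$ have the same bounds on $\Gamma$, then $|f(u)-\bar f(u)|\le C|u-1|$ for some constant $C$. Moreover, $D_f=D_{\bar f}$ unless*
$$\liminf_{u\to\infty}\frac{f(u)}{u\log u}>0\qquad\text{and}\qquad\liminf_{u\to0}\frac{f(u)}{\log(1/u)}>0.\tag{2}$$

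(ii) *Let $f$ be $C^2$ with $f''>0$, and suppose that $f''(u)\asymp u^{\alpha-2}$ and $(f^\circ)''(u)\asymp u^{\beta-2}$ as $u\to\infty$. Then $\Gamma$ determines $D_f$ if and only if $\min(\alpha,\beta)<1$.*

In particular, each of $K$, $\chi^2$, $h^2$, $\Delta$ and $S$ is determined by any two-sided pair. Jeffreys' divergence is the borderline case $\alpha=\beta=1$.

**Theorem 1.3.** *A finite set $\Gamma$ determines $J$ if and only if it is two-sided, has at least three elements, and is not of the form $\{1/\lambda,1,\lambda\}$.*

The geometry behind these results comes from Fig. 1 of [5]. For $t\ge0$, define
$$l(t)=\inf_{0<u<1}\frac{f(u)+tu}{1-u},\qquad r(t)=\inf_{u>1}\frac{f(u)+t}{u-1}.$$
The left and right tangents to $f$ from the point $(1,-t)$ are
$$A_t(u)=l(t)(1-u)-tu,\qquad B_t(u)=r(t)(u-1)-t.$$
The lines $A_a$ and $B_b$ meet at abscissa $\gamma$ when
$$b-\gamma a=(\gamma-1)\,[\,l(a)+r(b)\,].\tag{3}$$
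For $\gamma\ge1$ and $a>0$, this equation has a unique solution $b=\varphi_\gamma(a)$. The difference of the two slopes is $s_\gamma(a)=a+l(a)+r(\varphi_\gamma(a))$, and $\varphi_\gamma(a)=a+(\gamma-1)s_\gamma(a)$. We shall see that
$$L_{f,\gamma}(v)=\sup_{a>0}\Big\{\frac v2\,s_\gamma(a)-a\Big\},\qquad s_\gamma(a)=\inf_{0<v<2}\frac{2\,[L_{f,\gamma}(v)+a]}{v}.\tag{4}$$

For $\gamma=1$, this is the Legendre form of the differential equation in [5, Proposition 2.2]; see also [1]. It says that $L_{f,1}$ remembers exactly the sum $l+r$. A second threshold pairs the tangents differently, and this can separate the summands. For instance, if $f(u)=O(u)$ at infinity, then $r$ is bounded, and by adding a multiple of $u-1$ to $f$ we may take $r(\infty)=0$. For any $\gamma>1$ and $t>0$, telescoping gives
$$r(t)=\sum_{n\ge0}\,[s_1(t_n)-s_\gamma(t_n)],\qquad t_0=t,\quad t_{n+1}=t_n+(\gamma-1)s_\gamma(t_n).$$
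Together with $l(t)=s_1(t)-t-r(t)$ and (5) below, this reconstructs $f$ from $L_{f,1}$ and $L_{f,\gamma}$.

Theorem 1.1 resembles the solution of Hammer's X-ray problem by Gardner and McMullen [4]. Indeed, $s_1$ gives the chord lengths, in one direction, of the planar convex set of affine minorants of $f$. For $\gamma\ne1$ the chords are indexed by the height of an endpoint, so the data are not X-rays. The answer also differs: for convex bodies, three directions never suffice and arbitrarily large sets of directions can fail. We borrow from [4] the idea of following along chords the components on which two competitors differ.

## 2. Proofs

Two elementary remarks will be used throughout. First, for $0<u<1<u'$ there is a pair $(P,Q)$ on two points with likelihood ratios $u,u'$; its $P$-masses are proportional to $u'-1$ and $1-u$. These pairs give the familiar fact that $D_f=D_{\bar f}$ if and only if $\bar f-f=c(u-1)$ for some $c$. Adding $c(u-1)$ to $f$ changes $(l,r)$ into $(l-c,r+c)$.

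Second, replacing $f$ by $f^\circ$ exchanges $l$ and $r$, and $L_{f^\circ,1/\gamma}(v/\gamma)=L_{f,\gamma}(v)$. We call this operation *reversal*.

**Proposition 2.1.** *The map $f\mapsto(l,r)$ is a bijection from the generators onto the pairs of continuous, concave, nondecreasing functions on $[0,\infty[$ that are $o(t)$ at infinity and satisfy $l(0)+r(0)\ge0$. The lines $A_t$ and $B_t$ lie below $f$, and*
$$f(u)=\sup_{t\ge0}A_t(u)\quad(u\le1),\qquad f(u)=\sup_{t\ge0}B_t(u)\quad(u\ge1).\tag{5}$$

**Proof.** We have $r(0)=f'_+(1)$ and $l(0)=-f'_-(1)$. The function $r$ is an infimum of increasing affine functions with arbitrarily small slopes, which gives its stated properties. The inequality $B_t\le f$ holds for $u>1$ by definition, and for $u\le1$ because $r(t)\ge f'_+(1)$. A supporting line at $u>1$ passes through some $(1,-t)$ with $t\ge0$ and has slope at most $r(t)$. This proves the second formula in (5). Reversal gives the claims about $l$ and $A_t$.

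Conversely, take a pair with the stated properties. Formula (5) defines a finite continuous function, convex on each side of 1, with $f(1)=0$ and $f'_-(1)\le-l(0)\le r(0)\le f'_+(1)$. It is therefore a generator. The least affine majorant of $r$ with slope $1/(u-1)$ is $t\mapsto(f(u)+t)/(u-1)$. Since $r$ is the infimum of its affine majorants of positive slope, $f$ gives back $r$. Similarly, it gives back $l$. $\square$

We next examine (3). For $\gamma\ge1$, write it as
$$N(b):=b-(\gamma-1)r(b)=\gamma a+(\gamma-1)l(a).\tag{6}$$
The function $N$ is convex and $N(b)\sim b$ at infinity. The right side is continuous and strictly increasing, and exceeds $N(0)$ for $a>0$. So there is a unique solution $b=\varphi_\gamma(a)>0$, and $N(b)$ is smaller than the right side exactly when $b<\varphi_\gamma(a)$.

It follows that $\varphi_\gamma$ is an increasing homeomorphism from $]0,\infty[$ onto an open half-line. Since $a+l(a)+r(b)>0$, the value $\varphi_\gamma(a)$ increases strictly with $\gamma\ge1$, starting from $\varphi_1(a)=a$.

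For $\gamma<1$, reversal shows that the positive solutions of (3) form the graph of an increasing homeomorphism $\varphi_\gamma$ from an open half-line onto $]0,\infty[$, with $\varphi_\gamma(a)<a$. For every $\gamma>0$, we have $\varphi_\gamma(a)\sim\gamma a$ as $a\to\infty$.

Given a second generator $\bar f$, put
$$\xi=l-\bar l,\qquad\eta=\bar r-r.$$
Then $D_f=D_{\bar f}$ if and only if $\xi$ and $\eta$ equal the same constant. The maps $\varphi_\gamma$ will always be those of $f$.

**Proposition 2.2.** *Formulas (4) hold for $\gamma\ge1$. For every $\gamma>0$, we have $L_{f,\gamma}=L_{\bar f,\gamma}$ if and only if*
$$\xi=\eta\circ\varphi_\gamma\quad\text{on the domain of }\varphi_\gamma.\tag{7}$$

**Proof.** By reversal, assume $\gamma\ge1$, so that $V_\gamma/2=\int(q-\gamma p)_+\,d\mu$. For $a>0$ and $s\ge0$, we claim that
$$L_{f,\gamma}(v)\ge sv/2-a\ \text{ for all }v\in[0,2[\quad\Longleftrightarrow\quad s\le s_\gamma(a).\tag{8}$$
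The maximum of $A_a$ and $B_{\varphi_\gamma(a)}$ is $A_a(u)+s_\gamma(a)(u-\gamma)_+$. It lies below $f$, and integration proves the implication from right to left.

For the converse, apply the left side of (8) to the two-point pair with ratios $u<1<u'$:
$$(u'-1)[f(u)+a]+(1-u)[f(u')+a-s(u'-\gamma)_+]\ge0.$$
Divide by $1-u$ and take the infimum over $u$. With $b=a+(\gamma-1)s$, we obtain
$$f(u')+b\ge[s-a-l(a)](u'-1)\qquad(u'>1).$$
Thus $s\le a+l(a)+r(b)$. Multiplying by $\gamma-1$ gives $N(b)\le\gamma a+(\gamma-1)l(a)$. Hence $b\le\varphi_\gamma(a)$ and $s\le s_\gamma(a)$, which proves (8).

The function $L_{f,\gamma}$ is nonnegative and vanishes at 0. It is finite on $[0,2[$, as two-point pairs show, and convex, since pairs can be mixed on a disjoint union of sample spaces. It is therefore the supremum of the minorants in (8), and (4) follows.

By (4), the two bounds agree if and only if $f$ and $\bar f$ have the same $s_\gamma$. In that case they have the same $\varphi_\gamma$, and the definition of $s_\gamma$ gives (7). Conversely, under (7) each positive solution of (3) for $f$ is also one for $\bar f$, with the same value of $l(a)+r(b)$. So the functions $s_\gamma$ agree. $\square$

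In the next two propositions, $f$ and $\bar f$ have the same bounds on $\Gamma$, where $|\Gamma|\ge2$ and $\max\Gamma>1$. The last condition can always be arranged by reversal.

**Proposition 2.3.** *The functions $\xi$ and $\eta$ are bounded, and one of the following holds.*

(a) *$\xi$ is constant. Then $L_{f,\gamma}=L_{\bar f,\gamma}$ for all $\gamma\ge\min\Gamma$, and $D_f=D_{\bar f}$ if $\Gamma$ is two-sided.*

(b) *$\xi$ is not constant, and each value that it takes on $]0,\infty[$ is taken arbitrarily far out. Then, for some $c>0$, we have $l(t),r(t)\ge c\log t$ for large $t$, and (2) holds.*

**Proof.** Let $\gamma=\min\Gamma$, $\gamma'=\max\Gamma$ and $T=\varphi_\gamma^{-1}\circ\varphi_{\gamma'}$. By the discussion after (6), $T$ is defined on all of $]0,\infty[$, is continuous and increasing, and satisfies $T(a)>a$ and $T(a)\sim(\gamma'/\gamma)a$. Thus every orbit of $T$ tends to infinity, at most geometrically fast.

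By (7), $\xi\circ T=\xi$. So the values of $\xi$ recur, and $\xi$ takes all its values on $[0,T(1)]$. Hence $\xi$ is bounded, and so is $\eta$, by (7) and continuity.

If $\xi$ is constant, then $\eta$ equals the same constant on the range of $\varphi_\gamma$. This range is $]0,\infty[$ when $\gamma\le1$. When $\gamma>1$, it contains the range of the map for each larger threshold. This proves (a).

Otherwise, choose $a,a'>0$ with $\xi(a')-\xi(a)=\kappa>0$. Replacing $a'$ by an iterate, we may assume $a<a'<T^ka$ for some $k$. Since $\bar l$ and $\bar r$ are nondecreasing, for all $n\ge0$ we have
$$l(T^na')-l(T^na)\ge\kappa,\qquad r(\varphi_{\gamma'}(T^{n+k}a))-r(\varphi_{\gamma'}(T^na'))\ge\kappa.$$
So $l$ and $r$ gain at least $\kappa$ at each step of the sequences $T^{nk}a$ and $\varphi_{\gamma'}(T^{nk}a)$, respectively. This gives the logarithmic lower bounds. Finally, $f(u)\ge B_u(u)=r(u)(u-1)-u$, and the same inequality for $f^\circ$ completes the proof of (2). $\square$

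**Proposition 2.4.** *In case (b), there are sequences $a_i\uparrow\infty$ and $b_j\uparrow\infty$, numbers $\lambda>1$ and $\gamma_0>0$, and integers $n_\gamma\ge0$ such that, for $\gamma\in\Gamma$ and large $i$,*
$$\varphi_\gamma(a_i)=b_{i+n_\gamma},\qquad\gamma=\gamma_0\lambda^{n_\gamma},\qquad\log a_i\sim i\log\lambda.\tag{9}$$
*Moreover, $|\Gamma|\le3$.*

**Proof.** Choose $\inf\xi<c<c'<\sup\xi$. Call an *excursion* of $\xi$ a component of $\{a>0:\xi(a)>c\}$ on which $\xi$ somewhere exceeds $c'$. Since values recur, the excursions are bounded and there are infinitely many of them. By uniform continuity on compact sets, only finitely many meet any bounded interval. Their right endpoints therefore form a sequence $a_i\uparrow\infty$. Define $b_j$ in the same way from $\eta$.

By (7), each $\varphi_\gamma$ with $\gamma\in\Gamma$ induces an order-preserving bijection between a tail of the excursions of $\xi$ and a tail of those of $\eta$. Such a bijection is a shift of indices, which gives the first relation in (9). Discarding some initial $a_i$ makes every $n_\gamma$ nonnegative.

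If $\gamma<\gamma'$ belong to $\Gamma$, then $b_{j+n_{\gamma'}-n_\gamma}/b_j\to\gamma'/\gamma$. Hence $n_{\gamma'}>n_\gamma$ and
$$\lim_{j\to\infty}\frac{\log b_j}{j}=\frac{\log(\gamma'/\gamma)}{n_{\gamma'}-n_\gamma}.$$
The left side does not depend on the pair. Calling it $\log\lambda$ gives the rest of (9).

Suppose now that $\Gamma$ contains four thresholds, with exponents $n_1<n_2<n_3<n_4$. Let $M(z)$ be the $4\times4$ matrix with rows $(1,\lambda^{n_k},z^{n_k},(\lambda z)^{n_k})$. Let $E$ be the forward shift of sequences, and put
$$Z_i=\big(\,l(a_i),\ -\gamma_0[a_i+l(a_i)],\ b_i+r(b_i),\ -\gamma_0r(b_i)\,\big)^{\mathsf T}.$$
The four equations (3) say that $M(E)Z=0$ for large $i$.

Recall that $\det(x_j^{n_k})$ is the product of $\prod_{j<j'}(x_{j'}-x_j)$ and a Schur polynomial, which is nonzero and has nonnegative coefficients [8, I.3 and I.5]. Taking $(x_j)=(1,\lambda,z,\lambda z)$ gives
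$$\det M(z)=(z-1)^2(z-\lambda)(\lambda z-1)R(z),$$
where $R$ is a nonzero polynomial with nonnegative coefficients.

Since $M(1)$ has rank two, every entry of the adjugate of $M(z)$ is divisible by $z-1$. Applying the polynomial matrix $\operatorname{adj}M(z)/(z-1)$, evaluated at $E$, we get
$$(E-1)(E-\lambda)(\lambda E-1)R(E)Z=0\qquad\text{for large }i.$$
Thus each coordinate of $R(E)Z$ is eventually a linear combination of $1$, $\lambda^i$ and $\lambda^{-i}$.

As $R$ has nonnegative coefficients and $a_i+l(a_i)\sim a_i$, the second coordinate gives $a_i=O(\lambda^i)$. Hence $l(a_i)=o(\lambda^i)$. So the first coordinate of $R(E)Z$ has no $\lambda^i$ term and is bounded. But it tends to infinity, because $l(a_i)\to\infty$ by Proposition 2.3(b). This contradiction proves $|\Gamma|\le3$. $\square$

Proposition 2.3 and (5) prove Theorem 1.2(i). By Proposition 2.4, condition (1) excludes case (b). This proves sufficiency in Theorem 1.1, and also the assertion about $\Gamma\subset\,]1,\infty[$ that follows it.

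To see why two-sidedness is needed, let $\gamma>1$ and $V_\gamma(P,Q)>0$. Collapse $\{q>\gamma p\}$ and its complement to two points. This preserves $V_\gamma$ and, by Jensen's inequality, does not increase $D_f$. One of the resulting likelihood ratios exceeds $\gamma$ and the other is below 1. Hence $L_{f,\gamma}$ does not depend on the values of $f$ in $]1,\gamma[$. Adding a small smooth bump to $f$, and using reversal, we see that a set which is not two-sided determines no divergence with a $C^2$ generator satisfying $f''>0$.

Every set of at most two thresholds lies in a triple in geometric progression. So the next proposition completes the proof of Theorem 1.1.

**Proposition 2.5.** *Let $\gamma_1<\gamma_2<\gamma_3$ satisfy $\log(\gamma_k/\gamma_1)\in\tau\mathbf Z$ for some $\tau>0$. There are real-analytic generators with positive second derivative that define different divergences and have the same bounds at $\gamma_1,\gamma_2,\gamma_3$.*

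**Proof.** Write $\prod_k(z-\sqrt{\gamma_k})=z^3-c_1z^2+c_2z-c_3$. For $\sigma\in\mathbf R$ and small $\varepsilon>0$, put
$$x(\sigma)=-e^{\sigma}+\varepsilon(c_2e^{\sigma/2}+c_3e^{-\sigma/2}),\qquad y(\sigma)=-e^{-\sigma}+\varepsilon(e^{\sigma/2}+c_1e^{-\sigma/2}).$$
For $\gamma=\gamma_k$ we have $c_3+\gamma c_1=\sqrt\gamma\,(c_2+\gamma)$, so
$$x+\gamma y=-(e^\sigma+\gamma e^{-\sigma})+\varepsilon(c_2+\gamma)(e^{\sigma/2}+\sqrt\gamma\,e^{-\sigma/2}).\tag{10}$$
This function is invariant under $\sigma\mapsto\log\gamma_k-\sigma$. So is
$$\delta(\sigma)=\kappa\cos\big(2\pi(\sigma-\tfrac12\log\gamma_1)/\tau\big).$$
Our generators are
$$f_\kappa(u)=\max_\sigma\{x(\sigma)+y(\sigma)u+\delta(\sigma)(u-1)\}-m,\qquad m=\max_\sigma(x+y).\tag{11}$$

We first check their regularity. Put
$$X=-x'=e^\sigma+\tfrac{\varepsilon c_3}2e^{-\sigma/2}-\tfrac{\varepsilon c_2}2e^{\sigma/2},\qquad Y=y'=e^{-\sigma}+\tfrac\varepsilon2e^{\sigma/2}-\tfrac{\varepsilon c_1}2e^{-\sigma/2}.$$
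The weighted arithmetic–geometric mean inequality gives $\varepsilon^{1/3}e^{\pm\sigma/2}\le e^{\pm\sigma}+\varepsilon e^{\mp\sigma/2}$. So in each of $X,Y$ the last term is $O(\varepsilon^{2/3})$ times the sum of the first two, uniformly in $\sigma$.

Consequently, for small $\varepsilon$, both $X$ and $Y$ are bounded away from zero and have bounded logarithmic derivatives. As $\varepsilon\to0$ we have, uniformly, $X'/X\ge-\frac12-o(1)$ and $Y'/Y\le\frac12+o(1)$. Also $X'/X=1+o(1)$ for $\sigma\ge0$, and $Y'/Y=-1+o(1)$ for $\sigma\le0$. We may thus fix $\varepsilon$ so that $(\log(X/Y))'\ge1/3$ on $\mathbf R$.

For small $|\kappa|$, the functions $X+\delta'$ and $Y+\delta'$ are positive, and their ratio $u_\kappa=(X+\delta')/(Y+\delta')$ satisfies $(\log u_\kappa)'\ge1/4$. Hence $u_\kappa$ is an analytic diffeomorphism from $\mathbf R$ onto $]0,\infty[$. The expression in braces in (11) has $\sigma$-derivative $(Y+\delta')(u-u_\kappa(\sigma))$, so its unique maximum is at $u_\kappa(\sigma)=u$. Therefore $f_\kappa$ is analytic, $f_\kappa(1)=0$, and
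$$f_\kappa'(u_\kappa)=y+\delta,\qquad f_\kappa''(u_\kappa)=(Y+\delta')/u_\kappa'>0.$$

The tangent with parameter $\sigma$ passes through $(1,-t)$, where $t=m-x(\sigma)-y(\sigma)$ does not depend on $\kappa$. This function of $\sigma$ decreases strictly from $\infty$ to 0 and then increases strictly to $\infty$. Its two inverse branches $\sigma_-(t)<\sigma_+(t)$ are the parameters of $A_t$ and $B_t$. Taking $f=f_0$ and $\bar f=f_\kappa$, we get $\xi=\delta\circ\sigma_-$ and $\eta=\delta\circ\sigma_+$.

If $b=\varphi_{\gamma_k}(a)$, the function (10) has the same value at $\sigma_-(a)$ and $\sigma_+(b)$. It is strictly unimodal, since its derivative is $Y(\gamma_k-u_0)$. Its symmetry therefore forces $\sigma_-(a)+\sigma_+(b)=\log\gamma_k$. Hence $\xi(a)=\eta(b)$, and the three bounds agree by Proposition 2.2. For $\kappa\ne0$, the function $\xi$ is not constant, so the divergences differ. $\square$

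We turn to Theorem 1.2(ii). If $\min(\alpha,\beta)<1$, then $f$ or $f^\circ$ is $O(u)$ at infinity. Thus (2) fails and part (i) applies. The converse is as follows.

**Proposition 2.6.** *Let $f$ be as in Theorem 1.2(ii), with $\alpha,\beta\ge1$. Then no two-sided pair determines $D_f$. If also $f=f^\circ$, no triple $\{1/\lambda,1,\lambda\}$ does.*

**Proof.** By reversal, take $\gamma_1\le1<\gamma_2$, and put $\lambda=\gamma_2/\gamma_1$. As in [5], let $g(u)=(u-1)f'(u)-f(u)$. For $u>1$,
$$r(g(u))=f'(u),\qquad r'(g(u))=\frac1{u-1},\qquad r''(g(u))=\frac{-1}{(u-1)^3f''(u)}.$$
Since $g(u)\asymp u^\alpha$ at infinity, $r$ is $C^2$ on $]0,\infty[$, with $r'>0>r''$ and $r'(0+)=\infty$. At infinity, $r'\asymp t^{-1/\alpha}$ and $-r''\asymp t^{-1-1/\alpha}$. The same holds for $l$, with $\beta$ in place of $\alpha$.

By the implicit function theorem, applied to (6) or its reversal, each $\varphi_\gamma$ is a $C^2$ diffeomorphism with
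$$\varphi_\gamma'(a)=\frac{\gamma+(\gamma-1)l'(a)}{1-(\gamma-1)r'(\varphi_\gamma(a))}.$$
Fix $0<\theta<1/\max(\alpha,\beta)$. At infinity, $\varphi_\gamma'=\gamma+O(a^{-\theta})$ and $\varphi_\gamma''=O(a^{-1-\theta})$. Hence $T=\varphi_{\gamma_1}^{-1}\circ\varphi_{\gamma_2}$ satisfies
$$T(a)/a=\lambda+O(a^{-\theta}),\qquad T'(a)=\lambda+O(a^{-\theta}),\qquad T''(a)=O(a^{-1-\theta}).\tag{12}$$

Since $r'(0+)=\infty$, the function $N$ in (6) initially decreases for $\gamma=\gamma_2$, so $\varphi_{\gamma_2}(0+)>0$. Thus $a_-=\varphi_{\gamma_1}^{-1}(0+)$ is smaller than $a_+=T(0+)$. The intervals $T^n(]0,a_+])$, $n\ge0$, partition $]0,\infty[$. Choose a nonzero $C^2$ function $\xi_0$ on $]0,a_+]$ with compact support in $]a_-,a_+[$. Extend it by $\xi_0\circ T=\xi_0$, and put $\eta_0=\xi_0\circ\varphi_{\gamma_1}^{-1}$. Both functions are bounded and $C^2$, vanish near 0, and satisfy (7) at $\gamma_1$ and $\gamma_2$.

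On the initial support, the iterates $T^n$ grow at least geometrically, so the errors in (12) are uniformly summable along orbits. It follows that $T^n\asymp\lambda^n$ and $(T^n)'\asymp\lambda^n$ there, and that
$$\frac{(T^n)''}{(T^n)'}=\sum_{j<n}\Big(\frac{T''}{T'}\circ T^j\Big)(T^j)'=O\Big(\sum_{j\ge0}\lambda^{-j\theta}\Big)=O(1).$$
Differentiating $\xi_0\circ T^n=\xi_0$ twice gives $\xi_0'(t)=O(t^{-1})$ and $\xi_0''(t)=O(t^{-2})$. The same estimates follow for $\eta_0$.

Because $\alpha,\beta\ge1$, these derivatives are dominated by constant multiples of $l',-l''$ and $r',-r''$, respectively. For small $\kappa\ne0$, the pair $(l-\kappa\xi_0,\ r+\kappa\eta_0)$ therefore satisfies the conditions of Proposition 2.1. It defines a different divergence with the same two bounds.

If $f=f^\circ$, take $\gamma_1=1$ and $\gamma_2=\lambda>1$. Then $\eta_0=\xi_0$ and $\varphi_{1/\lambda}=\varphi_\lambda^{-1}$, so (7) also holds at $1/\lambda$. $\square$

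All of Theorem 1.3 is now proved except for the following statement.

**Proposition 2.7.** *A two-sided triple that does not determine $J$ has the form $\{1/\gamma,1,\gamma\}$.*

**Proof.** Let the triple be $\gamma_1<\gamma_2<\gamma_3$. After reversal if necessary, we are in case (b) of Proposition 2.3, with $f(u)=(u-1)\log u$. Take the sequences in (9), and let $A_{a_i}$ and $B_{b_j}$ touch $f$ at $1/U_i$ and $W_j$. Since $a_i=U_i+1/U_i-2$, we have $\log U_i\sim i\log\lambda$.

For $U=U_i$ and $W=W_{i+n_\gamma}$, equation (3) becomes
$$W=\gamma U+(\gamma-1)\log(UW)+1/U-\gamma/W.$$
Put $\Lambda=\log(\gamma U^2)$. Starting from $W\sim\gamma U$, successive substitution gives, with errors $O(\Lambda^2/U^2)$,
$$\log W\simeq\log(\gamma U)+\frac{(\gamma-1)\Lambda}{\gamma U},\qquad W\simeq\gamma U+(\gamma-1)\Lambda+\frac{(\gamma-1)^2\Lambda}{\gamma U}.$$
For $\Phi(w)=w+2(1+1/w)\log w$, the terms in $\log U$ cancel, leaving
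$$\Phi(W)-\gamma\Phi(U)=(\gamma+1)\log\gamma+\frac{(\gamma^2+1)\log\gamma}{\gamma U}+O(\Lambda^2/U^2).$$

Choose $d_1,\dots,d_4$ so that
$$\rho_1(\gamma)=(\gamma+1)\log\gamma+d_1-d_2\gamma,\qquad\rho_2(\gamma)=(\gamma^2+1)\log\gamma+d_3-d_4\gamma^2$$
both vanish at $\gamma_1$ and $\gamma_2$. Put $G_j=\Phi(W_j)+d_1+d_3/W_j$ and $F_i=\Phi(U_i)+d_2+d_4/U_i$. For each of the three thresholds,
$$G_{i+n_\gamma}-\gamma F_i=\rho_1(\gamma)+\frac{\rho_2(\gamma)}{\gamma U_i}+O(\lambda^{-3i/2}).\tag{13}$$

Let $n=n_{\gamma_2}-n_{\gamma_1}$. Eliminating $F_i$ from the equations for $\gamma_1,\gamma_2$ gives $\lambda^{-j-n}G_{j+n}-\lambda^{-j}G_j=O(\lambda^{-5j/2})$. By summation, $\lambda^{-j}G_j$ is an $n$-periodic sequence plus $O(\lambda^{-5j/2})$. The same then holds for $\lambda^{-i}F_i$.

Thus, for $\gamma_3$, the left side of (13) equals $\lambda^i\pi_i+O(\lambda^{-3i/2})$ with $\pi$ periodic. The right side is bounded, so $\pi=0$. Letting $i\to\infty$ gives $\rho_1(\gamma_3)=0$. Since $U_i\lambda^{-3i/2}\to0$, we also get $\rho_2(\gamma_3)=0$.

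Now set $w=(\gamma-1)/(\gamma+1)$, and let $w_k\in\,]-1,1[$ correspond to $\gamma_k$. At these three points, $\rho_1=0$ says that $\log\gamma=2\operatorname{artanh}w$ agrees with an affine function of $w$. Likewise, $\rho_2=0$ says that it agrees with a nonconstant affine function of $(\gamma^2-1)/(\gamma^2+1)=2w/(1+w^2)$. So the second divided differences of both $\operatorname{artanh}w$ and $w/(1+w^2)$ vanish at $w_1,w_2,w_3$.

Let $e_1=w_1+w_2+w_3$ and $e_3=w_1w_2w_3$. By partial fractions, the second divided difference of $w/(1-cw^2)$ is
$$\frac{c\,(e_1+c\,e_3)}{\prod_k(1-cw_k^2)}.$$
Taking $c=-1$ gives $e_1=e_3$. Since $\operatorname{artanh}w=\int_0^1w\,(1-s^2w^2)^{-1}ds$, we then obtain
$$e_1\int_0^1\frac{s^2(1+s^2)}{\prod_k(1-s^2w_k^2)}\,ds=0.$$
Hence $e_1=e_3=0$. One of the $w_k$ is zero and the other two are opposite. In other words, one threshold is 1 and the other two are reciprocal. $\square$

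## References

[1] R. Agrawal, T. Horel, Optimal bounds between $f$-divergences and integral probability metrics, *J. Mach. Learn. Res.* 22 (2021); arXiv:2006.05973.

[2] S. Asoodeh, J. Liao, F.P. Calmon, O. Kosut, L. Sankar, Three variants of differential privacy: lossless conversion and applications, *IEEE J. Sel. Areas Inform. Theory* 2 (2021) 208–222.

[3] A. Fedotov, P. Harremoës, F. Topsøe, Refinements of Pinsker's inequality, *IEEE Trans. Inform. Theory* 49 (2003) 1491–1498.

[4] R.J. Gardner, P. McMullen, On Hammer's X-ray problem, *J. London Math. Soc.* (2) 21 (1980) 171–175.

[5] G.L. Gilardoni, On the minimum $f$-divergence for given total variation, *C. R. Acad. Sci. Paris, Ser. I* 343 (2006) 763–766.

[6] A. Guntuboyina, S. Saha, G. Schiebinger, Sharp inequalities for $f$-divergences, *IEEE Trans. Inform. Theory* 60 (2014) 104–121.

[7] P. Harremoës, I. Vajda, On pairs of $f$-divergences and their joint range, *IEEE Trans. Inform. Theory* 57 (2011) 3230–3235.

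[8] I.G. Macdonald, *Symmetric Functions and Hall Polynomials*, second ed., Oxford University Press, 1995.

[9] M.D. Reid, R.C. Williamson, Generalised Pinsker inequalities, in: *Proc. 22nd Conference on Learning Theory*, 2009; arXiv:0906.1244.

[10] I. Vajda, Note on discrimination information and variation, *IEEE Trans. Inform. Theory* 16 (1970) 771–773.
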